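# Instance-Optimal Differentially Private Summaries for Subset Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small weighted sample of a dataset of keys and frequencies lets us estimate the total frequency of any selection of keys. Cohen, Geri, Sarlos and Stemmer showed how to make such a sample differentially private while reporting each key as often as privacy allows. Rare keys are still lost, and the estimates are biased. We ask what an *arbitrary* private summary of $k$ bits can achieve.

We answer this up to polylogarithmic factors in size and error, for every frequency distribution and selection size, under pure and approximate privacy. The optimal error has an explicit formula. One summary attains it on all datasets at once, and a matching lower bound holds even for summaries tailored to the frequency distribution. The summary applies private reporting to the buckets of a sketch. This reduces the variance due to absent keys by a factor $e^{\varepsilon i}$ at frequency $i$, and it can give the accuracy of a non-private sample when a private sample is empty.

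As a consequence, for datasets of $m$ elements and selections of $\ell\ge m\ge 1/\varepsilon$ keys, the optimal worst-case squared error is
$$\tilde\Theta\Big(\frac{m^2}{k}+\min\Big\{m^2,\ \frac m\delta,\ \frac{\ell m}{\varepsilon k}+\frac{\ell}{\varepsilon^2}\Big\}\Big).$$
In particular, a private summary may have to be exponentially larger than a non-private sample of the same accuracy.

## 1 Introduction

Samples are useful because they can be taken before the questions are known. Consider a dataset of $m$ elements, each with a key from a domain $\mathcal X$, and let $w_x$ be the frequency of key $x$. A *subset-sum query* is a selection $L\subseteq\mathcal X$, and its answer is $w(L)=\sum_{x\in L}w_x$. A sample of $k$ keys drawn in proportion to frequency answers any one query with error $O(m/\sqrt k)$, however large the domain and the selection are.

Now suppose that the summary is published and must be differentially private with respect to the elements. Private Weighted Sampling (PWS), due to Cohen, Geri, Sarlos and Stemmer [7], thins a sample as little as privacy permits. Its reporting probabilities are optimal among schemes that list only keys present in the data. Any such scheme reports a key of frequency one with probability at most $\delta$, so a long tail all but disappears from the estimates. But a summary need not be a list of keys, and this leaves the following problem.

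**Informal Problem 1.1.** *Given a budget of $k$ bits, publish a private summary of any form from which subset sums can be estimated. On every dataset, the error should be close to the best possible for datasets with that frequency distribution.*

A natural attempt is to use PWS for the frequent keys and a private CountSketch [21, 22] for the rest. This misses a range of frequencies that are too low to be reported, yet high enough to be summarized far more accurately than the sketch does.

### 1.1 Our Contributions

**A formula for the optimal error.** Section 4 defines a quantity $\Phi(\boldsymbol w,\ell,k)$, where $\ell$ is the size of the selection. We show that it is the optimal squared error, up to polylogarithmic factors in size and error and an additive $\varepsilon^{-2}$.

**One summary for all datasets.** A single scheme attains $\Phi$ without knowing the frequency distribution or $\ell$ in advance (Theorem 4.1). Its main component is a *gated sketch*. This is a very wide CountSketch of which only about $k$ buckets are released. Buckets that hold a relevant key are released with constant probability, and a few others are released as decoys.

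**A lower bound for arbitrary summaries.** The matching bound (Theorem 4.2) is unconditional. It allows any encoding, any estimator, free public randomness, and full knowledge of the frequency distribution.

**The cost of privacy in bits.** When $\delta\le 1/m$, a small constant relative error requires $\Omega(\ell/(\varepsilon m))$ bits (Corollary 8.1). For $\varepsilon=1$ and $\ell=|\mathcal X|=m^{1.9}$, the optimal private summary has $\tilde\Theta(m^{0.9})$ bits, whereas $O(\log m)$ bits suffice without privacy.

**Improvement over prior baselines.** On some datasets PWS reports nothing and the error of a private CountSketch exceeds $m$, while our summary has error $\tilde O(m/\sqrt k)$ (Section 8.2).

## 2 Related Work

The closest work is [7]. The optimal reporting probabilities without sampling were found independently in [9], and [10] studies the mass that private key reporting misses. Our gates adapt the geometric growth of these probabilities to the buckets of a sketch. Cormode et al. [8] sample from a noisy histogram over the whole domain. Their samples also contain decoys, but each decoy key takes up space.

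Sparse private histograms [2, 3, 4, 18, 19] are designed for the error at a single key. Over a selection, their biases or variances accumulate. We use the thresholding idea of [4, 19] for frequent keys. Private versions of CountSketch [6] are analyzed in [21, 22]. Unbiased estimation from a full noisy histogram, with no size constraint, is studied in [17].

McGregor et al. [20] proved an $\tilde\Omega(\sqrt\ell)$ error bound for private inner products of dense vectors, regardless of communication. Space lower bounds for private algorithms are known under cryptographic assumptions [12] and, unconditionally, for user-level privacy in streams [15]. Those bounds concern the secret memory of an algorithm, for other problems, and are incomparable to our bounds on a published summary.

Our lower bound uses the tensorization argument for strong data processing, as in distributed correlation estimation [16]. For sparse sources, relative entropy can contract much less than maximal correlation suggests [1]. We use privacy to rule out the concentrated posteriors that cause this gap. A related exponential gap for sparse inner products occurs when randomness is imperfectly shared [5]. Our benchmark is in the spirit of subset-based instance optimality [11].

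## 3 Preliminaries

Let $N=|\mathcal X|$, and let $W$ be a public upper bound on the frequencies. The sorted frequencies are $w_{(1)}\ge\dots\ge w_{(N)}$.

### 3.1 Summaries

A *$k$-bit summary scheme* maps $\boldsymbol w$, a public random string and secret coins to a message in $\{0,1\}^k$, where $k\ge1$. We write $M$ for the message together with the public string. The estimate $\hat w(L)$ is a function of $M$ and $L$, and
$$\mathsf{MSE}(\boldsymbol w,L)=\mathsf E\big[(\hat w(L)-w(L))^2\big].$$
Our construction uses the public string only for hash functions.

### 3.2 Differential Privacy

A scheme is $(\varepsilon,\delta)$-differentially private (DP) [13, 14] if $\Pr[M(\boldsymbol w)\in E]\le e^\varepsilon\Pr[M(\boldsymbol w')\in E]+\delta$ for all events $E$ whenever $\|\boldsymbol w-\boldsymbol w'\|_1=1$. Throughout, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/4$. For datasets at distance at most $d$, iterating the definition gives
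$$\Pr[M(\boldsymbol w)\in E]\le e^{\varepsilon d}\Pr[M(\boldsymbol w')\in E]+\delta_d,\qquad \delta_d:=\delta\,\frac{e^{\varepsilon d}-1}{e^\varepsilon-1}. \tag{1}$$
We have $\delta d\le\delta_d\le\delta d e^{\varepsilon d}$, and $\delta_d\le1/2$ for $d\le1/\varepsilon$. As long as $\delta_i\le 1/2$, it is the optimal reporting probability of [7] for frequency $i$ without sampling.

To *release $z$ at scale $b$* is to add Laplace noise of scale $b$ and round randomly, without bias, to an integer. The error has mean zero and variance at most $2b^2+1/4$. If one element changes $z$ by at most $\Delta$, the release is $(\Delta/b,0)$-DP. We also use post-processing and basic adaptive composition [14].

Set $\Lambda=\lceil\ln(3NWk/\varepsilon)\rceil$. We write $x\lesssim y$ for $x\le\Lambda^{O(1)}y$. The letters $c,C,C_0,C_1$ denote positive absolute constants.

### 3.3 Instance Optimality

A scheme can hard-code one dataset, so a competitor must be judged on similar datasets as well.

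**Definition 3.1.** *The class $\mathcal C(\boldsymbol w)$ consists of the datasets obtained from $\boldsymbol w$ by deleting some keys entirely, lowering each remaining frequency by at most $2/\varepsilon$, and permuting $\mathcal X$.*

We do not allow arbitrary deletions of elements. They would turn frequent keys into rare ones and make the benchmark much easier to meet.

## 4 The Optimal Error

Fix $\boldsymbol w$ and $1\le\ell\le N$. For integers $i\ge1$ let
$$n_i=\big|\{x: i\le w_x\le i+2/\varepsilon\}\big|,\qquad r_i=\min\{\ell,n_i\},$$
and define
$$A_i=\min_{1\le d\le i}\ \frac1{\delta_d}\max_{|i'-i|<d}r_{i'}e^{-\varepsilon|i'-i|},\qquad
V_i=\min\Big\{r_i^2,\ A_i,\ \ell e^{-\varepsilon i}\Big(\frac{r_i}k+\frac1{(\varepsilon i)^2}\Big)\Big\},$$
with $A_i=\infty$ if $\delta=0$. Then $\Phi(\boldsymbol w,\ell,k)=\Phi_{\rm size}+\Phi_{\rm noise}+\Phi_{\rm rare}$, where
$$\Phi_{\rm size}=\max_{8k\le n\le N}w_{(n)}^2\min\{\ell,n\}\min\{\ell,n/k\},$$
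$$\Phi_{\rm noise}=\sum_{n\le\ell}\min\{w_{(n)},1/\varepsilon\}^2,\qquad \Phi_{\rm rare}=\max_{i\ge1}\ i^2V_i .$$
An empty maximum is zero.

**Theorem 4.1.** *For all $N,W,k,\varepsilon,\delta$ there is an $(\varepsilon,\delta)$-DP summary scheme with $k\Lambda^{O(1)}$ bits such that, for every dataset $\boldsymbol w$ and nonempty selection $L$,*
$$\mathsf{MSE}(\boldsymbol w,L)\lesssim\Phi(\boldsymbol w,|L|,k)+\varepsilon^{-2}.$$

**Theorem 4.2.** *For every $\boldsymbol w$ and $\ell$ and every $(\varepsilon,\delta)$-DP summary scheme with $k$ bits, there are $\boldsymbol w'\in\mathcal C(\boldsymbol w)$ and $L$ with $|L|\le\ell$ such that*
$$\mathsf{MSE}(\boldsymbol w',L)\ge c\,\Phi(\boldsymbol w,\ell,k)/\log^7(2\ell).$$

The additive $\varepsilon^{-2}$ is absorbed by $\Phi_{\rm noise}$ as soon as one key has frequency at least $1/\varepsilon$.

### 4.1 Structure and Properties of $\Phi$

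The term $\Phi_{\rm size}$ is the cost of compression alone. The term $\Phi_{\rm noise}$ is the cost of perturbing the frequencies of known keys. The term $\Phi_{\rm rare}$ is the cost of hiding which keys are present. The three entries of $V_i$ are three ways to handle the keys of frequency about $i$.

1. **Ignore them.** The squared bias in their number is $r_i^2$.
2. **Report them by name**, with probability $\delta_d$. Privacy then forces us to also report keys of frequency $i'$ within distance $d$, at a rate discounted by about $e^{-\varepsilon|i'-i|}$. These keys add variance, and $A_i$ is the best tradeoff.
3. **Hash them among decoys.** The variance is that of a private CountSketch multiplied by $e^{-\varepsilon i}$.

The two theorems say that there is no substantially better fourth way. Directly from the definition,
$$r_i/\delta_i\le A_i\le\ell/\delta_i. \tag{2}$$

## 5 Sanitized Buckets

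### 5.1 Frequency Bands

Let $u$ be the largest power of two not exceeding $1/\varepsilon$, and let $T=C_0\Lambda^2u$ for a large integer $C_0$. The knots $t_0<t_1<\dots<t_{J+1}$ are
$$0,1,2,4,\dots,u,\ 2u,3u,\dots,T,T+u .$$
For $1\le j\le J$, let $\varphi_j$ be the piecewise linear function that equals $1$ at $t_j$ and vanishes outside $(t_{j-1},t_{j+1})$. It is $1/\Delta_j$-Lipschitz, where $\Delta_j=t_j-t_{j-1}$. Put $b_j=1/(\varepsilon\Delta_j)\ge1$. We can write
$$w=\sum_{j=1}^Jt_j\varphi_j(w)+g(w), \tag{3}$$
where $0\le g(w)\le w$, and $g$ vanishes on $[0,T]$ and is $(1+T/u)$-Lipschitz. Band $j$ is *low* if $t_j\le2u$ and *middle* otherwise.

The factor $e^{-\varepsilon i}$ would not survive even a halving of $\varepsilon$. We therefore spend only $\varepsilon_0=\varepsilon/(8\Lambda)$ on each auxiliary step and keep $\lambda=\varepsilon-4\varepsilon_0$ for the gates.

The *radii* of a middle band are the multiples $d$ of $u$ with $u\le d\le d_j:=\min\{t_{j-1}-u,\,4\Lambda u\}$. For each radius define
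$$\gamma_{j,d}(w)=\max\big\{0,\ e^{-\lambda\operatorname{dist}(w,[t_{j-1},t_{j+1}])}-e^{-\lambda d}\big\}.$$
This function vanishes for $w\le u$. Wherever $\varphi_j>0$, it equals the constant $1-e^{-\lambda d}\ge1/5$. The *counts* of band $j$ are
$$\nu_j=\sum_x\varphi_j(w_x)\qquad\text{and, for a middle band,}\qquad\mu_{j,d}=\sum_x\gamma_{j,d}(w_x)\ge\nu_j/5 .$$

### 5.2 Gated Tables

> **Algorithm 1: Table for band $j$**
>
> **Input:** a public set $R$ of keys, a bucket map $h$, public random signs $\sigma_x$, a floor $\pi_0$, an amplitude $q$ and a radius $d$.
>
> For each bucket $v$, independently:
> 1. Open $v$ with probability $\pi_0+q\max_{x\in R,\,h(x)=v}\gamma_{j,d}(w_x)$.
> 2. If $v$ is open, output $v$ and a release $Y_v$ of $\sum_{x\in R,\,h(x)=v}\sigma_x\varphi_j(w_x)$ at scale $1/(\varepsilon_0\Delta_j)$.

Every bucket that holds a key with $\varphi_j(w_x)>0$ opens with the same known probability $\pi=\pi_0+q(1-e^{-\lambda d})$. This is what makes unbiased estimation possible.

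The summary consists of *parts* of four kinds. The first three are tables. Hats denote private estimates of the counts, and $q_d=\min\{1/2,\ \delta e^{\lambda d}/(e^\lambda-1)\}$.

| Part | Built for | Buckets | $\pi_0$ | $q$ | Rate |
|---|---|---|---|---|---|
| Plain sketch | every band | $k$ | $1$ | $0$ | $1$ |
| Gated sketch | middle bands, $d=d_j$ | $\lceil ke^{\lambda d}\rceil$ | $e^{-\lambda d}/2$ | $1/2$ | $\min\{1,k/\hat\mu_{j,d}\}$ |
| Gated sample | middle bands, every radius | one per key | $0$ | $q_d$ | $\min\{1,k/(q_d\hat\mu_{j,d})\}$ |

In the sketches, $h$ is a public uniformly random function. The fourth kind is the *plain sample*, built for every band. It has rate $\min\{1,k/(\delta\Delta_j\hat\nu_j)\}$ and reports each $x\in R$ independently with probability $\delta\Delta_j\varphi_j(w_x)$. Both kinds of sample are omitted if $\delta=0$. Let $G=O(\Lambda^3)$ be an integer that bounds both the number of parts and the number of counts.

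> **Algorithm 2: Private summary**
>
> 1. **Counts.** Release each count of band $j$ at scale $G/(\varepsilon_0\Delta_j)$. Add $C_0\Lambda$ times this scale, and raise the result to $1$ if it is smaller.
> 2. **Parts.** Give the parts distinct labels in $\{1,\dots,G\}$. Using public randomness, give each key a uniform label. If a part has that label, put the key in its set $R$ with probability equal to the part's rate. Build all the parts.
> 3. **Frequent keys.** Draw $y_x=w_x+\mathsf{Lap}[1/\varepsilon_0]$ for every key. For each $\tau=T/2,T,2T,\dots$ up to $W+T$, form the stratum $\{x:\tau<y_x\le2\tau\}$. Output its size $n$ and a uniform sample of $\min\{n,8k\}$ of its keys. For each sampled key, release $g(w_x)$ at scale $(1+T/u)/\varepsilon_0$.
> 4. If the output exceeds $k\Lambda^{C_1}$ bits, replace it by $\bot$.

Call a run *regular* if every Laplace variable in Step 1 has magnitude at most $C_0\Lambda/2$ times its scale, and $|y_x-w_x|\le T/4$ for all $x$. In a regular run, each count $z$ of band $j$ satisfies
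$$z\le\hat z\lesssim z+b_j. \tag{4}$$

The proof of the following lemma is in Appendix A.

**Lemma 5.1.** *Algorithm 2 is $(\varepsilon,\delta)$-DP. For suitable $C_0,C_1$, the probability that a run is irregular or outputs $\bot$ is at most $(NW)^{-2}$.*

## 6 Estimation of Subset Sums

Fix $L$ and let $\ell=|L|$. By (3), it suffices to estimate $s_j=\sum_{x\in L}\varphi_j(w_x)$ for each band, and $\sum_{x\in L}g(w_x)$.

Each key belongs to the set $R$ of a given part independently, with probability $\rho=\text{rate}/G$. From a table we estimate
$$\hat s_j=\frac1{\rho\pi}\sum_{x\in L\cap R:\ h(x)\text{ open}}\sigma_xY_{h(x)} .$$
From a plain sample, we divide the number of reported keys in $L$ by $\rho\delta\Delta_j$. We may also estimate $s_j$ by zero. Each option has a *score*, which can be computed from the summary.

| Option | Score |
|---|---|
| Zero | $\min\{\ell,\hat\nu_j\}^2$ |
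| Plain sample | $\min\{\ell,\hat\nu_j\}\,\big(1/(\delta\Delta_j)+\hat\nu_j/k\big)$ |
| Plain sketch | $\ell\,(b_j^2+\hat\nu_j/k)$ |
| Gated sample | $\hat\mu_{j,d}\,(1/q_d+\hat\mu_{j,d}/k)$ |
| Gated sketch | $(\hat\mu_{j,d_j}+\ell e^{-\lambda d_j})(1+\hat\mu_{j,d_j}/k)$ |

For each band we use the option of least score, and call that score $S_j$. For a stratum of size $n$ we use the inverse-probability estimate of its contribution to $\sum_{x\in L}g(w_x)$, except that we use zero if $n>k\max\{8,\ell\}$.

The next three lemmas are proved in Appendix B. In each of them we condition on the released counts and the values $y_x$ of a regular run, and we ignore Step 4.

**Lemma 6.1.** *Every option has mean squared error $\lesssim$ its score.*

**Lemma 6.2.** *For every band, $t_j^2S_j\lesssim\Phi+\varepsilon^{-2}$.*

**Lemma 6.3.** *The estimate of $\sum_{x\in L}g(w_x)$ has mean squared error $\lesssim\Phi$.*

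*Proof of Theorem 4.1.* Combine the $J+1=O(\Lambda^2)$ estimates according to (3), and clip the result to $[0,NW]$. On $\bot$, output zero. By Cauchy–Schwarz and Lemmas 6.1–6.3, the regular runs that do not output $\bot$ contribute $\lesssim\Phi+\varepsilon^{-2}$ to the mean squared error. By Lemma 5.1, the other runs contribute at most $1$. ∎

## 7 Limitations of Private Summaries

We draw a random dataset and tilt a random query slightly towards the keys of one frequency. The tilt moves the true answer, but it cannot be seen in the query alone. To detect it, the summary must carry enough knowledge of where those keys are.

Let $U$ be an ordered set of keys, let $(X_x)_{x\in U}$ be i.i.d. nonnegative variables with finite support, and let $M$ be jointly distributed with them. For a value $i>0$ put
$$p=\Pr[X_x=i],\qquad\eta_x=\Pr[X_x=i\mid M,X_{<x}],\qquad K=\sum_{x\in U}\mathsf E(\eta_x-p)^2 .$$

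**Lemma 7.1.** *Suppose that $\mathsf EX_x\le i/2$. Suppose also that an estimator $\hat Z(M,\sigma)$ satisfies $\mathsf E[(\hat Z-\langle\sigma,X\rangle)^2\mid X]\le\mathcal E$ for every $\sigma\in\{\pm1\}^U$ and every $X$ in a set of probability at least $0.99$. Then*
$$\mathcal E+|U|\,\mathsf EX_x^2\ \ge\ c\,\frac{(ip|U|)^2}{1+K}.$$

To match $A_i$, the hard distribution must contain other frequencies that mask the frequency $i$. Fix $i$ with $r_i\ge1$. For each $q\in\{1/2,1/4,\dots\}$ with $1/(4\ell)<q\le\delta_i$, choose $i_q$ such that
$$1\le i_q<2i,\qquad\delta_{|i_q-i|}<q,\qquad r_{i_q}e^{-\varepsilon|i_q-i|}\ge qA_i. \tag{5}$$
To find it, take the least $d$ with $\delta_d\ge q$ in the definition of $A_i$, and let $i_q$ attain the inner maximum.

Let $\mathcal I$ consist of $i$ and all the $i_q$, and let $s=|\mathcal I|=O(\log 2\ell)$. Take any $U$ of size $\ell$. Each key of $U$ independently has frequency $X_x=i'$ with probability $r_{i'}/(100s^2\ell)$, for $i'\in\mathcal I$, and frequency zero otherwise. All other keys are absent.

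**Lemma 7.2.** *If $M$ is an $(\varepsilon,\delta)$-DP summary of this dataset with $k$ bits, then*
$$1+K\le C\log(2\ell)\,r_i^2/V_i .$$

Both lemmas and Theorem 4.2 are proved in Appendix C. The main point is that privacy keeps $\eta_x$ below $2pe^{\varepsilon i}$, apart from events paid for by $\delta$. In that range, a bit of information adds only $O(pe^{\varepsilon i})$ to $K$. A non-private summary can instead name a key with $\log N$ bits and add a constant.

## 8 Performance Analysis

### 8.1 Worst-Case Error

The following corollary is proved in Appendix D. Its lower bound loses no logarithms, and its upper bound needs no extra bits.

**Corollary 8.1.** *Let $1/\varepsilon\le m\le\ell\le N$ and*
$$\Psi=\frac{m^2}k+\min\Big\{m^2,\ \frac m\delta,\ \frac{\ell m}{\varepsilon k}+\frac\ell{\varepsilon^2}\Big\}.$$
*Over datasets with at most $m$ elements and selections of at most $\ell$ keys, the optimal worst-case mean squared error of a $k$-bit $(\varepsilon,\delta)$-DP summary lies between $c\Psi$ and $\Psi\log^{O(1)}(3Nk)$.*

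Suppose that $\delta\le1/m$ and that we want error $\alpha m$, for $\alpha$ below a small constant. This is impossible at any size unless $\alpha\varepsilon m=\Omega(\sqrt\ell)$. When that condition holds with polylogarithmic slack, the optimal size is $\tilde\Theta(\ell/(\alpha^2\varepsilon m))$ bits.

### 8.2 Comparison with the Baselines

Take $n$ keys, each of frequency $i=\lceil\ln n\rceil$, so that $m=in$. Let $\varepsilon=1$, $\delta=n^{-3}$, $N=n^{10}$, $\ell=n^2$ and $k\le n/8$.

- PWS reports each key with probability at most $\delta_i=O(n^{-2})$. Its sample is empty with probability $1-O(1/n)$.
- The linear estimator of a CountSketch with $k$ buckets has variance at least $\ell\|\boldsymbol w\|_2^2/k>m^2$ on a selection of $\ell$ absent keys, even before noise is added.
- Here $n_{i'}=n$ for $i-2\le i'\le i$, and $n_{i'}=0$ otherwise, so $\Phi=O(m^2/k)$. Our summary has $\tilde O(k)$ bits and error $\tilde O(m/\sqrt k)$, like a non-private sample.

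### 8.3 When the Loss of Rare Keys Is Unavoidable

Suppose that the data has $n$ distinct keys and $\ell\ge n/\delta$. Using $1-e^{-z}\ge z/(1+z)$,
$$\frac{r_i}{\delta_i}\le\ell\,\frac{e^\varepsilon-1}{e^{\varepsilon i}-1}\le2(1+\varepsilon i)^2\cdot\frac{\ell e^{-\varepsilon i}}{(\varepsilon i)^2}.$$
With (2), this gives $V_i\gtrsim\min\{r_i^2,r_i/\delta_i\}$ for all $i\lesssim1/\varepsilon$. For such broad selections, no summary of any size can substantially beat the better of dropping these keys and weighting them by the inverse reporting probabilities of [7].

## Conclusion

We determined the tradeoff between size, privacy and error for subset sums on every frequency distribution. It is attained by choosing, for each band of frequencies, whether to ignore its keys, name them, or hash them among decoys.

We have not optimized the polylogarithmic factors, and they would have to be reduced for practical use. Unlike PWS, the construction reads the aggregated data rather than an existing sample. Extensions to general functions of frequency and to unaggregated streams remain open.

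## A Proofs: Sanitized Buckets

*Proof of Lemma 5.1.*

**Privacy.** Fix the public string. One element changes $\nu_j$ by at most $1/\Delta_j$, and $\mu_{j,d}$ by at most $\lambda\le1/u=1/\Delta_j$. So Step 1 is $(\varepsilon_0,0)$-DP. Step 3 is a post-processing of noisy versions of the vectors $(w_x)$ and $(g(w_x))$, so it is $(2\varepsilon_0,0)$-DP.

Given the released counts, the changed key affects at most one part in Step 2. If that part is a plain sample, one reporting probability changes by at most $\delta$. If it is a table, only one bucket is affected. The value $Y_v$ of that bucket is $(\varepsilon_0,0)$-DP. We show that the decision to open it is $(\lambda,\delta)$-DP.

This is trivial for a plain sketch. In a gated part, let $\Gamma=e^{-\lambda d}+\max_x\gamma_{j,d}(w_x)\le1$, with the maximum over the keys of $R$ in the bucket. Its value $\Gamma'$ on the neighboring dataset satisfies $e^{-\lambda}\Gamma\le\Gamma'\le e^\lambda\Gamma$. Let $o$ and $o'$ be the two opening probabilities. In a gated sketch, $o=\Gamma/2$, so $o'\le e^\lambda o$. In a gated sample, $o=q_d(\Gamma-e^{-\lambda d})$, so
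$$o'\le e^\lambda o+q_de^{-\lambda d}(e^\lambda-1)\le e^\lambda o+\delta .$$
In both cases $o\le1/2$ and $o-o'\le(1-e^{-\lambda})/2$. Hence
$$1-o'\le(2-e^{-\lambda})(1-o)\le e^\lambda(1-o).$$
Step 4 is post-processing, so the total cost is $(4\varepsilon_0+\lambda,\delta)=(\varepsilon,\delta)$.

**Failure probability.** Since $\varepsilon_0T/4\ge C_0\Lambda/64$, a run is irregular with probability at most $Ge^{-C_0\Lambda/2}+Ne^{-C_0\Lambda/64}\le e^{-3\Lambda}$.

Condition on the counts and the values $y_x$ of a regular run. Given $R$ and $h$, the number of open buckets of a table is a sum of independent indicators. Its mean is at most $k+q\sum_{x\in R}\gamma_{j,d}(w_x)$. The second term is itself a sum of independent variables in $[0,1]$, with mean $\rho q\mu_{j,d}\le k$ by (4). Similarly, a plain sample reports keys independently, and at most $k$ of them in expectation.

By Chernoff bounds and a union bound, all parts have $O(k+\Lambda)$ entries, except with probability $e^{-3\Lambda}$. Step 3 has $O(k\Lambda)$ entries. Keys and bucket names take $O(\Lambda)$ bits. By the Laplace tail bound, so do all released values, except with probability $e^{-3\Lambda}$. For large $C_1$, the total failure probability is thus at most $3e^{-3\Lambda}\le(NW)^{-2}$. ∎

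## B Proofs: Estimation of Subset Sums

*Proof of Lemma 6.1.* We have $s_j\le\min\{\ell,\nu_j\}$, which settles the zero option. The plain sample is unbiased with variance at most $s_j/(\rho\delta\Delta_j)$, which is at most $G$ times its score.

Consider a table, and drop the subscripts $j$ and $d$. Write $\varphi_x=\varphi(w_x)$. Let $\kappa$ be the probability that two distinct keys share a bucket, so that $\kappa=0$ in a gated sample. Let $I_x$ indicate that $x\in R$ and $h(x)$ is open, and let $Z_v$ be the release error in bucket $v$. Then
$$\rho\pi\hat s=\sum_{x\in L}I_x\varphi_x+\sum_{x\in L}I_x\sum_{\substack{y\in R\setminus\{x\}\\h(y)=h(x)}}\sigma_x\sigma_y\varphi_y+\sum_{x\in L}I_x\sigma_xZ_{h(x)} .$$
We bound the three sums in turn.

- For distinct $x,y$ with $\varphi_x,\varphi_y>0$, we have $\mathsf EI_x=\rho\pi$ and $\mathsf EI_xI_y=\rho^2((1-\kappa)\pi^2+\kappa\pi)$. So the first sum has mean $\rho\pi s$ and variance at most $\rho\pi s+\kappa\rho^2\pi\ell\nu$.
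- The signs are independent of $R$, $h$ and the openings. So the second sum has second moment at most $2\kappa\rho^2\pi\ell\nu$.
- Given everything else, the $Z_v$ are independent and centered, with variance $\lesssim b^2$. So the third sum has second moment $\lesssim b^2\sum_{x\in L}\mathsf EI_x$. Bounding the maximum in Algorithm 1 by a sum gives $\mathsf EI_x\le\rho(\pi_0+q\gamma(w_x)+\kappa\rho q\mu)$.

Altogether,
$$\mathsf E(\hat s-s)^2\lesssim\frac s{\rho\pi}+\frac{\kappa\ell\nu}\pi+\frac{b^2}{\rho\pi^2}\big(\ell\pi_0+q\mu+\kappa\ell\rho q\mu\big).$$

In a plain sketch, $\pi=\pi_0=1$, $q=0$, $\rho=1/G$ and $\kappa=1/k$, which gives the score. In the gated parts, $b\le2$ and $s\le\nu\le5\mu$. In a gated sample, $\pi\ge q/5$, so the bound is $\lesssim\mu/(\rho q)\lesssim\mu(1/q+\hat\mu/k)$. In a gated sketch, $\pi=1/2$, $\kappa\le e^{-\lambda d}/k$ and $\rho\mu\le k$. The bound is then $\lesssim(\mu+\ell e^{-\lambda d})/\rho$, and $1/\rho\lesssim1+\hat\mu/k$. ∎

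*Proof of Lemma 6.2.* We use the following fact repeatedly. If at least $n$ keys have frequency at least $i$, where $i\lesssim1/\varepsilon$, and $r=\min\{\ell,n\}$, then
$$i^2\min\{r^2,\ r(1+n/k)\}\lesssim\Phi. \tag{6}$$
Indeed, the left side is at most $9i^2r\lesssim\Phi_{\rm noise}$ if $n<8k$, and at most $2\Phi_{\rm size}$ otherwise. Below, terms with $\delta$ in a denominator are infinite when $\delta=0$.

If $\nu_j\le b_j$, the zero option and (4) give $t_j^2S_j\lesssim t_j^2b_j^2\lesssim\varepsilon^{-2}$. So assume that $\nu_j>b_j$. Then (4) gives $\hat z\lesssim z$ for every count $z$ of the band, and we may drop the hats in the scores. Put $i=t_{j-1}+1$. Then $t_j\le2i$ and $\nu_j\le n_i$.

**Low bands.** Here $\varepsilon i\le2$ and $\Delta_j\ge i/2$, so $1/(\delta\Delta_j)\le C/\delta_i$ and $b_j\le2/(\varepsilon i)$. Also $\ell n_i\le\ell r_i+r_in_i$. The zero option and the two plain parts therefore give
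$$S_j\lesssim\min\Big\{r_i^2,\ \frac{r_i}{\delta_i},\ \ell\Big(\frac{r_i}k+\frac1{(\varepsilon i)^2}\Big)\Big\}+\min\Big\{r_i^2,\frac{r_in_i}k\Big\}.$$
The first term is at most $e^2V_i$ by (2). The second is covered by (6).

**Middle bands: two easy cases.** Here $t_j\lesssim u$, so it suffices to show that $u^2S_j\lesssim\Phi$. Let $n^+$ be the number of keys of frequency above $u$. All counts of the band are at most $n^+$.

If $n^+\ge\ell$, the zero option and the plain sketch give $S_j\lesssim\min\{\ell^2,\ell(1+n^+/k)\}$, and (6) applies. So assume that $1\le n^+<\ell$. Then $r_{i'}=n_{i'}$ for all $i'>u$. Put $\beta=n^+(1+n^+/k)$, and note that $u^2\beta\lesssim\Phi$ by (6).

If $d_j=4\Lambda u$, then $\ell e^{-\lambda d_j}\le Ne^{-\Lambda}\le1$, and the gated sketch has score $\lesssim\beta$. So assume that $d_j=i-1-u$. Then $1\le\varepsilon i\le C\Lambda$.

**Middle bands: the main case.** By the choice of $\lambda$, we have $e^{-\lambda d}\le e^2e^{-\varepsilon d}$ for $0\le d\le4\Lambda u$. This has two consequences for each radius $d$. First,
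$$1/q_d\le2+e^4/\delta_{d'}\qquad\text{for }1\le d'\le d+2u. \tag{7}$$
Second, the frequencies with $\gamma_{j,d}>0$ are covered by the $O(\Lambda)$ intervals $[i',i'+2u]$ with $i'\in\{i-d,i-d+u,\dots,i+d\}$. On such an interval, $\gamma_{j,d}\le e^{-\lambda(|i'-i|-3u)}\le e^5e^{-\varepsilon|i'-i|}$. Since $i'>u$,
$$\mu_{j,d}\lesssim\max_{|i'-i|\le d}r_{i'}e^{-\varepsilon|i'-i|}. \tag{8}$$

We claim that $S_j\lesssim\beta+A_i$. Let $d^*$ attain the minimum in $A_i$. If $d^*\le2u$, then $A_i\ge r_i/\delta_{2u}\ge c\,r_i/(\delta u)$, and the plain sample proves the claim. Otherwise, let $d$ be the largest multiple of $u$ that is at most $d^*-1-u$. This is a radius, and $d^*-2u\le d<d^*$. By (7) and (8), its gated sample has score $\lesssim\beta+\mu_{j,d}/\delta_{d^*}\lesssim\beta+A_i$.

Now write $\mu=\mu_{j,d_j}$. By (7), the gated sample of radius $d_j$ has score $\lesssim\beta+\mu/\delta_i$. The gated sketch has score $\lesssim\beta+\ell e^{-\varepsilon i}(1+\mu/k)$. Combining these bounds with the claim and the zero option,
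$$S_j\lesssim\beta+\min\{r_i^2,\ A_i,\ \ell e^{-\varepsilon i}\}+\min\Big\{r_i^2,\ \frac\mu{\delta_i},\ \frac{\ell e^{-\varepsilon i}\mu}k\Big\}.$$
The first minimum is $\lesssim V_i$, because $\varepsilon i\le C\Lambda$.

We charge the second minimum to the frequency that dominates $\mu$. Let $i'$ attain the maximum in (8) for $d=d_j$, and put $\theta=e^{-\varepsilon|i'-i|}$. Then $\mu\lesssim\theta r_{i'}$ and $r_i\le r_{i'}$. Moreover, $\theta e^{-\varepsilon i}\le e^{-\varepsilon i'}$, and $\theta\delta_{i'}\le2\delta_i$ because $\varepsilon i\ge1$. The second minimum is therefore
$$\lesssim\min\Big\{r_{i'}^2,\ \frac{r_{i'}}{\delta_{i'}},\ \frac{\ell e^{-\varepsilon i'}r_{i'}}k\Big\}\le V_{i'},$$
where the last step uses (2). Both $i$ and $i'$ exceed $u$, so $u^2S_j\lesssim\Phi$. ∎

*Proof of Lemma 6.3.* In a regular run, every key with $g(w_x)>0$ lies in a stratum, and the keys of stratum $\tau$ have frequencies in $[\tau/2,3\tau]$. There are $O(\Lambda)$ strata, so it suffices to treat one. Let it have $n$ keys, and put $r=\min\{\ell,n\}$. Then $w_{(n)}\ge\tau/2\ge1/\varepsilon$. Each release has variance $\lesssim\varepsilon^{-2}$.

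If $n\le8k$, all keys are kept, and the mean squared error is $\lesssim r\varepsilon^{-2}\le\Phi_{\rm noise}$. If $n>8k$, the inverse-probability estimate is unbiased with variance $\lesssim\tau^2rn/k$, and the zero estimate has squared error at most $9\tau^2r\ell$. Our rule for choosing between them gives $\lesssim\tau^2r\min\{\ell,n/k\}\le4\Phi_{\rm size}$. ∎

## C Proofs: Limitations of Private Summaries

Information is measured in nats. The public string is independent of the data, so a $k$-bit summary has $I(X;M)\le k$. Let $\mathrm{kl}$ denote binary relative entropy. By independence of the $X_x$ and the chain rule,
$$\sum_{x\in U}\mathsf E\,\mathrm{kl}(\eta_x\|p)\le\sum_{x\in U}I(X_x;M,X_{<x})=I(X_U;M). \tag{9}$$

*Proof of Lemma 7.1.* Let $\theta=1/(2\sqrt{1+K})$. We compare two experiments. In the first, $\sigma$ is uniform and independent of $(X,M)$. In the second, given $(X,M)$, the signs are independent and $\sigma_x$ has mean $\theta(\mathbf 1[X_x=i]-p)$.

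The vector $\sigma$ is uniform in the second experiment too. So the relative entropy of the second law of $(\sigma,M)$ with respect to the first is
$$I(\sigma;M)=\sum_xI(\sigma_x;M,\sigma_{<x})\le\sum_xI(\sigma_x;M,X_{<x})\le\theta^2K\le\tfrac14 .$$
The first inequality holds because $\sigma_{<x}$ is generated from $X_{<x}$ with fresh coins. For the second, note that $\sigma_x$ has mean $\theta(\eta_x-p)$ given $(M,X_{<x})$, and that a sign with mean $z$ has relative entropy at most $z^2$ from uniform. By Pinsker's inequality, the two error probabilities of any test based on $(\sigma,M)$ sum to at least $0.64$.

The mean of $\langle\sigma,X\rangle$ is zero in the first experiment. In the second it is
$$D=\theta p|U|(i-\mathsf EX_x)\ge\theta ip|U|/2 .$$
In both, its variance is at most $|U|\mathsf EX_x^2$. In both, $M$ and $\sigma$ are independent given $X$, so the accuracy hypothesis applies. By the Markov and Chebyshev inequalities at deviation $D/4$, the test $\hat Z>D/2$ errs in each experiment with probability at most
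$$0.01+16\,(\mathcal E+|U|\mathsf EX_x^2)/D^2 .$$
Hence $\mathcal E+|U|\mathsf EX_x^2\ge D^2/52$. ∎

*Proof of Lemma 7.2.* Write $r=r_i$ and $a=e^{\varepsilon i}$, and note that $p\le r/\ell$. Fix $x$ and write $\eta=\eta_x$. Let $P$ be the law of $(M,X_{<x})$, and let $P_{i'}$ be its law given $X_x=i'$. Bayes' rule gives $\mathsf E[\eta\mathbf 1_E]=pP_i(E)$ for every event $E$.

The keys are independent, so (1) holds between $P_{i'}$ and $P_{i''}$ with $d=|i'-i''|$. All possible values of $X_x$ lie within distance $i$ of $i$. Averaging over them,
$$P_i(E)\le aP(E)+\delta_i,\qquad P(E)\le aP_i(E)+\delta_i. \tag{10}$$
Split $K=K_1+K_2$, where $K_1$ is the contribution of the events $\eta_x\le2pa$.

**Small posteriors, bounded by size.** We use (9) and the standard inequality $\mathrm{kl}(\eta\|p)\ge(\eta-p)^2/(2\max\{\eta,p\})$. They give
$$K_1\le4pak\le4rak/\ell .$$

**Small posteriors, bounded by privacy.** If $\varepsilon i\ge1$, then
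$$\mathsf E[(\eta-p)^2\mathbf 1_{\eta\le2pa}]\le2pa\,\mathsf E\eta+p^2\le3p^2a .$$
If $\varepsilon i<1$, let $\zeta$ be the distance from $\eta$ to the interval $[p/a,pa]$. Applying (10) to the events $\eta>pa$ and $\eta<p/a$ gives $\mathsf E\zeta\le2p\delta_i$. Also $|\eta-p|\le p(a-1)+\zeta$, and $\zeta\le ep$ when $\eta\le2pa$. So the same expectation is at most $2p^2(a-1)^2+4ep^2\delta_i$. In both cases,
$$K_1\le C\,\frac{r^2}\ell\big(a(\varepsilon i)^2+\delta_i\big).$$
By (2), $\delta_i/\ell\le1/A_i$. Taking the better of our two bounds,
$$K_1\le Cr^2\Big(\frac a\ell\min\Big\{\frac kr,\ (\varepsilon i)^2\Big\}+\frac1{A_i}\Big)\le\frac{3Cr^2}{V_i}.$$

**Large posteriors.** For $y\ge2pa$, let $E=\{\eta>y\}$ and $z=z(y)=P_i(E)$. Then $P(E)\le pz/y$, so (10) gives $z\le2\delta_i$.

Suppose that $z>1/\ell$. Choose the power of two $q$ with $z/4<q\le z/2$. Then $i'=i_q$ is defined. By (1) and (5), $P_{i'}(E)\ge e^{-\varepsilon|i'-i|}z/2$. The value $i'$ has prior probability $pr_{i'}/r$, so by (5) again,
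$$\frac{pz}y\ge P(E)\ge\frac{pr_{i'}}r\,e^{-\varepsilon|i'-i|}\,\frac z2\ge\frac{pA_iz^2}{8r}.$$
Thus $z(y)\le1/\ell+8r/(A_iy)$ for all $y\ge2pa$.

If $2pa\ge1$, then $K_2=0$. Otherwise,
$$\mathsf E[\eta^2\mathbf 1_{\eta>2pa}]=p\Big(2pa\,z(2pa)+\int_{2pa}^1z(y)\,dy\Big)\le\frac p\ell+\frac{8pr}{A_i}\Big(1+\ln\frac1p\Big).$$
Summing over $x$ gives $K_2\le1+C\log(2\ell)\,r^2/A_i$. The lemma follows because $V_i\le\min\{r^2,A_i\}$. ∎

*Proof of Theorem 4.2.* Let $\mathcal E/4$ be the largest mean squared error of the scheme over $\boldsymbol w'\in\mathcal C(\boldsymbol w)$ and $|L|\le\ell$.

Any weight vector $v\in[-1,1]^{\mathcal X}$ equals $\int_0^1(\mathbf 1[v>t]-\mathbf 1[v<-t])\,dt$. Suppose that $v$ has at most $\ell$ nonzero entries. Integrating the corresponding estimates gives an estimate $\hat Z(v)$ of $\langle v,\boldsymbol w'\rangle$. By Minkowski's inequality, its mean squared error on $\mathcal C(\boldsymbol w)$ is at most $\mathcal E$.

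We also use the following observation. If $\hat Z(\sigma)$ estimates $\langle\sigma,X\rangle$, put $\hat X_x=\mathsf E_\sigma[\sigma_x\hat Z(\sigma)]$ for uniform signs $\sigma$. This is a function of $M$, and Bessel's inequality gives
$$\sum_x(\hat X_x-X_x)^2\le\mathsf E_\sigma\big(\hat Z(\sigma)-\langle\sigma,X\rangle\big)^2. \tag{11}$$

**The noise term.** For each of the $\ell$ most frequent keys, independently with probability $1/2$, lower its frequency by $f_x=\min\{w_x,\lfloor1/\varepsilon\rfloor\}$. The resulting dataset lies in $\mathcal C(\boldsymbol w)$. Since $\delta_{f_x}\le1/2$, (1) shows that any guess from $M$ of whether $x$ was lowered errs with probability at least $1/(4e)$. So any estimate of its frequency has mean squared error at least $f_x^2/(16e)$. By (11), $\mathcal E\ge c\,\Phi_{\rm noise}$.

**The size term.** Fix $n\ge8k$ with $i=w_{(n)}>0$, and let $r=\min\{\ell,n\}$. Among the $n$ most frequent keys, choose $\lfloor n/r\rfloor\ge n/(2r)$ disjoint blocks of size $r$. Delete each key of these blocks independently with probability $1/2$. Set $X_x=i$ if $x$ remains and $X_x=0$ otherwise.

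The blocks are independent, so some block $U$ has $I(X_U;M)\le2kr/n$. By (9) and Pinsker's inequality, $K\le kr/n\le r/8$ for this block. The weights $v_x=\sigma_xi/w_x$ on $U$ let us estimate $\langle\sigma,X_U\rangle$. By (11),
$$\mathcal E\ge\sum_{x\in U}\mathsf E\,\mathsf{Var}[X_x\mid M,X_{<x}]=i^2(r/4-K)\ge i^2r/8 .$$
Lemma 7.1 gives $\mathcal E+i^2r/2\ge c\,i^2r^2/(1+kr/n)$. Together, these yield $\mathcal E\ge c\,i^2r\min\{\ell,n/k\}$ for a smaller $c$. So $\mathcal E\ge c\,\Phi_{\rm size}$.

**The rare-key term.** For every $i'$, at least $r_{i'}$ of the $\ell$ most frequent keys have frequency at least $i'$. Hence
$$i'^2r_{i'}\le\max\{1,\varepsilon i'\}^2\,\Phi_{\rm noise}. \tag{12}$$
Fix $i$ with $r_i\ge1$. If $\varepsilon i>2\ln(2\ell)$, then $V_i\le2r_i\ell e^{-\varepsilon i}\le r_ie^{-\varepsilon i/2}$, and (12) gives $i^2V_i\le C\Phi_{\rm noise}$.

Otherwise, use the distribution of Section 7. By Markov's inequality and a union bound, with probability at least $0.99$ every frequency $i'\in\mathcal I$ occurs at most $r_{i'}/s$ times.

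On this event the dataset lies in $\mathcal C(\boldsymbol w)$. To see this, allow a key of frequency $i'$ to be matched to any of the $n_{i'}$ keys of $\boldsymbol w$ with frequency in $[i',i'+2/\varepsilon]$. A set of keys whose frequencies form $\mathcal I'\subseteq\mathcal I$ has size at most $\max_{i'\in\mathcal I'}r_{i'}$, and it has at least that many possible partners. By Hall's theorem, all keys can be matched to distinct partners. We then lower the partners, delete the other keys of $\boldsymbol w$, and relabel.

Also $\mathsf EX_x\le2i/100$, so Lemmas 7.1 and 7.2 apply. Since $p\ell=r_i/(100s^2)$, they give
$$\mathcal E+\ell\,\mathsf EX_x^2\ge\frac{c\,i^2V_i}{s^4\log(2\ell)} .$$
By (12) and the bound for the noise term, $\ell\,\mathsf EX_x^2\le C\log^2(2\ell)\,\mathcal E$. Therefore $i^2V_i\le C\log^7(2\ell)\,\mathcal E$. ∎

## D Proofs: Worst-Case Error

*Proof of Corollary 8.1.* Let $\Psi_0$ denote the minimum in the definition of $\Psi$. Under our assumptions, $\Psi_0\ge\max\{m,\varepsilon^{-2}\}$.

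**Upper bound.** Take $W=m$. Since $nw_{(n)}\le m$, we have $\Phi_{\rm size}\le m^2/k$. Also $\Phi_{\rm noise}\le\min\{m^2,m/\varepsilon,\ell/\varepsilon^2\}\le\Psi_0$.

For the rare-key term we use $ir_i\le m$, which bounds the first entry of $i^2V_i$ by $m^2$. Taking $d=\lceil i/2\rceil$ in $A_i$ gives
$$i^2A_i\le i^2\cdot\frac{2m/i}{\delta i/2}=\frac{4m}\delta .$$
The third entry is at most $\ell m/(\varepsilon k)+\ell/\varepsilon^2$, because $ie^{-\varepsilon i}\le1/\varepsilon$. Hence $\Phi+\varepsilon^{-2}\le C\Psi$.

Dividing $k$ by a factor increases $\Psi$ by at most that factor. We may therefore apply Theorem 4.1 with parameter $\lfloor k/\Lambda^{C}\rfloor$, so that the summary fits in $k$ bits. If this parameter is zero, we use the estimate zero, whose squared error is at most $m^2\lesssim m^2/k$.

**Lower bound.** The proof of Theorem 4.2 loses only constants in the size and noise terms. If $8k\le m$, a dataset of $8k$ keys of frequency $\lfloor m/(8k)\rfloor$ has $\Phi_{\rm size}\ge c\,m^2/k$. If $8k>m$, then $m^2/k\le8\Psi_0$. So it remains to prove the bound $c\,\Psi_0$.

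Take $r=\lfloor m/i\rfloor$ keys of frequency $i=\lfloor1/\varepsilon\rfloor$. Repeat the argument for the rare-key term with $\mathcal I=\{i\}$, so that $s=1$. The two bounds on $K_1$ in the proof of Lemma 7.2 are unchanged. For $K_2$, we use only $z\le2\delta_i$, which gives $K_2\le2r\delta_i$. Since $a\le e$ and $r\le\ell$,
$$1+K\le C\Big(1+r\delta_i+\frac{r\min\{k,r\}}\ell\Big).$$
Moreover, $\ell\,\mathsf EX_x^2\le i^2r=\Phi_{\rm noise}\le C\mathcal E$. Lemma 7.1 now yields
$$\mathcal E\ge c\min\Big\{(ir)^2,\ \frac{i^2r}{\delta_i},\ \ell i^2\Big(\frac rk+1\Big)\Big\}.$$
Finally, $ir\ge m/2$, $i\ge1/(2\varepsilon)$ and $\delta_i\le e\delta i$. So the right side is at least a constant times $\Psi_0$. ∎
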